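# On the state spaces that guarantee optimal stationary policies for average Markov decision processes with bounded nondegenerate jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-cost Markov decision processes with finite action sets whose states are the vertices of an infinite connected graph of bounded degree. Jumps have bounded length, and neighboring states communicate uniformly under all stationary policies. Costs may be unbounded in both directions. We require only that their negative part, maximized over actions, be integrable under every ergodic stationary policy, and that one such policy have finite average cost. We prove that every such process on a given graph has an optimal deterministic stationary policy if and only if the graph is one-dimensional, that is, consists of finitely many arms of bounded width. Optimality is among all history-dependent policies after which the system can be returned to its origin at an expected cost sublinear in the horizon. No continuity, Lyapunov or near-monotonicity condition is imposed, and the optimal policy may have to be null recurrent. If the graph is one-dimensional and all stationary policies are ergodic, optimality holds among all policies. On every other graph we construct a process with bounded costs in which all stationary policies are ergodic and none is optimal.

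**Keywords:** Markov decision process, countable states, average cost, optimal stationary policy, null recurrence

## 1 Introduction

A Markov decision process (MDP) with finitely many states and actions always has an average-cost optimal policy that is deterministic and stationary (Puterman, 1994). With countably many states this can fail, even when every stationary policy is ergodic (Fisher and Ross, 1968). Existence theorems for countable MDPs therefore carry additional hypotheses.

One group of results assumes that the process is stable uniformly over policies. Hordijk (1974) uses a Lyapunov function, and Federgruen, Hordijk and Tijms (1979) use uniform recurrence conditions. Cavazos-Cadena and Hernández-Lerma (1992) show that, for irreducible models with bounded costs, the Lyapunov condition is equivalent to the existence of steady-state distributions that depend continuously on the policy. Whether ergodicity alone gives such uniformity is asked by Arapostathis et al. (1993) and is studied for diffusions by Arapostathis and Borkar (2010).

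A second group assumes that the cost discourages large states. This is the near-monotone case of Borkar (1991), treated on general spaces by Arapostathis and Borkar (2019) and, for strictly unbounded costs, by Yu (2019). Arapostathis, Biswas and Pang (2015) combine the two kinds of hypotheses for diffusions. A third group bounds the relative discounted values (Sennott, 1989; Feinberg, Kasyanov and Zadoianchuk, 2012).

Our starting point is the work of Xia, Guo and Cao (2020). They minimize the average cost over the compact space of stationary policies. To prove that this cost is continuous, they assume bounded rates, bounded backward jumps, ergodicity of every policy, and uniform convergence of the steady-state series. The first two assumptions are local and can be read off a queueing model. The last two concern its behavior at infinity. This raises the question of whether local assumptions can do all the work.

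We answer this question for MDPs with finite action sets and with bounded, uniformly nondegenerate jumps on a graph of bounded degree. The cost is subject only to an integrability condition, and we compare policies whose expected cost of returning to the origin is sublinear in the horizon. In this class, existence is guaranteed exactly when the graph is one-dimensional. The positive half covers single queues with bounded batches or finitely many phases, as well as inventories with backlog. It allows unstable policies and oscillating costs at the same time. When no ergodic policy is optimal, we construct a null recurrent policy that is.

Section 2 states the main theorem and collects basic facts. Section 3 constructs null recurrent optimal policies on arbitrary graphs. Section 4 treats one-dimensional systems, and Section 5 treats all other graphs. Section 6 concludes.

## 2 The Main Idea

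The state space $\mathcal S$ is the vertex set of an infinite connected graph $G$ with degrees at most $\Delta$ and graph distance $d$. Fix a state $0$ and write $|i|=d(0,i)$. Each state $i$ has a finite action set $\mathcal A(i)$, transition probabilities $p^a(i,j)$ and real costs $f(i,a)$. We write $P^ah(i)=\sum_jp^a(i,j)h(j)$. Time is discrete, and models with bounded rates are considered after uniformization.

The space $\mathcal U=\prod_i\mathcal A(i)$ of deterministic stationary policies is compact under coordinatewise convergence. A general policy, which may be randomized and history-dependent, is denoted by $\sigma$.

**Assumption 1.** There are positive integers $M,L$ and a number $\delta\in(0,1)$ such that:

(a) $p^a(i,j)=0$ whenever $d(i,j)>M$;

(b) for every $u\in\mathcal U$ and all neighbors $i,j$, there is $t\le L$ with $\mathbb P_i^u(X_t=j)\ge\delta$.

Every $u\in\mathcal U$ is then irreducible. We call $u$ *ergodic* if it is positive recurrent, and we denote its steady-state distribution by $\pi_u$. Put
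$$\lambda(i)=1+\max_a f(i,a)^-,\qquad w(i,a)=\lambda(i)+f(i,a)^+ .$$

**Assumption 2.** Every ergodic $u$ satisfies $\sum_i\pi_u(i)\lambda(i)<\infty$. Moreover, $\eta(u):=\sum_i\pi_u(i)f(i,u(i))$ is finite for at least one ergodic $u$.

The first part holds automatically if $f$ is bounded below. An ergodic policy with finite $\eta(u)$ is called *stable*. Let $\eta^*$ be the infimum of $\eta$ over stable policies. A *minimizing sequence* consists of stable policies $u_k$ with $\eta(u_k)\to\eta^*$.

Let $\tau_0=\min\{t\ge0:X_t=0\}$, and define
$$J_T(x,\sigma)=\mathbb E_x^\sigma\sum_{t<T}f(X_t,A_t),\qquad R_\sigma(i)=\mathbb E_i^\sigma\sum_{t<\tau_0}w(X_t,A_t),\qquad R=\inf_\sigma R_\sigma .$$
In a queue, $R(i)$ is the least expected $w$-cost of emptying the system. A policy $\sigma$ is *admissible from $x$* if $\mathbb E_x^\sigma R(X_T)=o(T)$. A policy $u^*\in\mathcal U$ is *optimal* if, for every $x$, it is admissible from $x$ and
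$$\lim_{T\to\infty}\frac{J_T(x,u^*)}{T}\le\liminf_{T\to\infty}\frac{J_T(x,\sigma)}{T}\tag{1}$$
for every $\sigma$ admissible from $x$. The existence of the limit is part of the definition.

**Remark 1.** Every stable policy is admissible, by Lemma 2 below. If $f$ is bounded and some policy satisfies $\mathbb E_i\tau_0=O(|i|)$, then $R(i)$ is of order $|i|$. In that case admissibility means $\mathbb E|X_T|=o(T)$, which is the usual mean rate stability of a queue (Neely, 2010). □

We call $G$ *one-dimensional* if there is $N_0$ with the following property: any two vertices $i,j$ with $|i|=|j|$ in the same connected component of $\{z:|z|>N_0\}$ satisfy $d(i,j)\le N_0$. The half-line, the line and strips of finite width are one-dimensional. The quadrant, the binary tree and a comb with finite teeth of unbounded length are not.

**Theorem 1.** *The following properties of $G$ are equivalent.*

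(a) *$G$ is one-dimensional.*

(b) *Every MDP on $G$ satisfying Assumptions 1 and 2 has an optimal policy in $\mathcal U$.*

(c) *In every MDP on $G$ satisfying Assumption 1, with bounded costs and all $u\in\mathcal U$ ergodic, $\eta$ is continuous on $\mathcal U$.*

(d) *In every MDP as in (c), $\eta$ attains its minimum on $\mathcal U$.*

Each of (b) and (c) implies (d). Theorem 3 will show that (a) implies (b) and (c), and Theorem 4 that (d) implies (a). The next example shows that a limit of a minimizing sequence need not supply the policy in (b).

**Example 1.** Customers arrive at rate 3 to two servers of rate 2. The first server is free and works whenever a customer is present. The second may be used at cost rate 1 when at least two customers are present.

For an ergodic policy, flow balance gives $3=2(1-\pi_u(0))+2\eta(u)$, so $\eta(u)=\frac12+\pi_u(0)$. Policies that use the second server only above a high threshold make $\pi_u(0)$ arbitrarily small. Hence $\eta^*=\frac12$, and no ergodic policy attains it. The threshold policies converge to the policy that never uses the second server, which is not admissible. Theorem 2 below gives a null recurrent optimal policy with cost $\frac12$. □

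Let $\tau=\min\{t\ge1:X_t=0\}$ and $m(u)=\mathbb E_0^u\tau$. The function $m$ is lower semicontinuous on $\mathcal U$, because $\mathbb E_0^u(\tau\wedge T)$ depends on finitely many coordinates of $u$.

For recurrent $u$, let $\nu_u(i)$ be the expected number of visits to $i$ at times $0\le t<\tau$, starting from $0$. This is the unique invariant measure with $\nu_u(0)=1$. We write
$$\nu_u(g;D)=\sum_{i\in D}\nu_u(i)g(i,u(i)),\qquad \nu_u(g)=\nu_u(g;\mathcal S),$$
and $\pi_u(g)=\nu_u(g)/m(u)$ when $u$ is ergodic.

**Lemma 1.** *Under Assumption 1, let $u$ be recurrent.*

(a) *We have $\nu_u(j)\ge\delta^{d(i,j)}\nu_u(i)$. If recurrent policies $u_k$ converge to $u$, then $\nu_{u_k}\to\nu_u$ pointwise.*

(b) *Let $D\subset\mathcal S$. Let $I$ be finite, nonempty and disjoint from $D$, and let it contain every state outside $D$ within distance $M$ of $D$. If a recurrent $s$ agrees with $u$ on $D\cup I$, then on $D$ the ratio $\nu_s/\nu_u$ lies between its minimum and maximum over $I$.*

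(c) *If $s$ differs from $u$ at one state, then $s$ is recurrent and $\nu_s\le C_0\nu_u$, where $C_0=\delta^{-4M}$.*

*Proof:* (a) The inequality follows from invariance and Assumption 1(b). It makes $\nu_{u_k}$ pointwise bounded. The balance equations are finite sums, so each limit point is invariant for $u$ and equals $1$ at $0$.

(b) For a recurrent chain and $j\notin I$,
$$\nu(j)=\sum_{i\in I}\nu(i)\,\mathbb E_i[\text{number of visits to $j$ before returning to $I$}]$$
(Meyn and Tweedie, 2009, Chapter 10). If $j\in D$, a path counted here stays in $D$ from time 1 until the visit. The expectations are therefore the same for $s$ and $u$.

(c) Let $i$ be the state where the policies differ. Under $s$ it is reached almost surely from every other state, so $s$ is recurrent. Apply (b) with $D=\{j:d(i,j)>M\}$ and $I=\{j:1\le d(i,j)\le M\}$. By (a), the ratio varies by a factor at most $C_0$ on $I\cup\{i\}$, and hence on $\mathcal S$. It equals 1 at $0$. □

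For stable $v$, put $\Phi_v(t)=\mathbb E_0^v\sum_{t\le n<\tau}w(X_n,A_n)$. This decreases from $\nu_v(w)$ to $0$. Let $N_T(x,v)=\sum_{n<T}\mathbb P_x^v(X_n=0)$.

**Lemma 2.** *Under Assumptions 1 and 2, let $v$ be stable and $|g|\le Kw$. For all $x,t,T$,*
$$\mathbb E_x^vR_v(X_T)\le R_v(x)+t\,\nu_v(w)+\Phi_v(t)N_T(x,v),\tag{2}$$
$$\Big|\mathbb E_x^v\sum_{n<T}g(X_n,A_n)-T\pi_v(g)\Big|\le(K+|\pi_v(g)|)\big(R_v(x)+\mathbb E_x^vR_v(X_T)\big).\tag{3}$$
*In particular, $v$ is admissible and $J_T(x,v)/T\to\eta(v)$.*

*Proof:* The function $R_v$ is finite by irreducibility. Decomposing at the last visit to $0$ gives
$$\mathbb E_x^vR_v(X_T)=\mathbb E_x^v[R_v(X_T);\tau_0>T]+\sum_{n<T}\mathbb P_x^v(X_n=0)\Phi_v(T-n).$$
The first term is at most $R_v(x)$. Separating the terms with $T-n<t$ proves (2).

The function $h(i)=\mathbb E_i^v\sum_{n<\tau_0}(g-\pi_v(g))$ solves $h=g-\pi_v(g)+P^vh$ at every state, and $|h|\le(K+|\pi_v(g)|)R_v$. This proves (3). For the last claim, divide by $T$, let $T\to\infty$, and then let $t\to\infty$. □

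## 3 Null Recurrent Optimal Policies

In this section $G$ is arbitrary, and Assumptions 1 and 2 hold. The idea is to enlarge the un-normalized measure $\nu$ in bounded steps, ever farther from the origin, at almost no excess cost.

A countable total-cost problem with nonnegative costs and finite action sets has a deterministic stationary policy that is optimal from every state (Strauch, 1966). Thus $R=R_{v_0}$ for some $v_0\in\mathcal U$. Since $R$ is finite, $v_0$ is stable.

Let $\mathcal U_0$ be the set of policies that differ from $v_0$ at finitely many states. They are stable by Lemma 1(c). Each $v\in\mathcal U_0$ also satisfies
$$R_v\le R+C_v\tag{4}$$
for some constant $C_v$. Indeed, $w+P^vR-R$ vanishes outside a finite set, and the expected time spent in that set before $\tau_0$ is bounded in the initial state. For finite $F$, let $\mathcal U_0(v,F)$ be the set of policies in $\mathcal U_0$ that agree with $v$ on $F$.

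**Lemma 3.** *Let $|g|\le Kw$, $v\in\mathcal U_0$, and $b=\inf\{\nu_s(g):s\in\mathcal U_0(v,F)\}$.*

(a) *For every real $b'>b$ there are $v=s_0,s_1,\dots,s_q$ in $\mathcal U_0(v,F)$ such that consecutive policies differ at one state, $\nu_{s_l}(g)$ is nonincreasing in $l$, and $\nu_{s_q}(g)<b'$.*

(b) *If $b>-\infty$, there is a finite function $h$ with $h(i)\le\mathbb E_i^v\sum_{t<\tau_0}g(X_t,A_t)$ for all $i$, and*
$$h(i)+b\,1_{\{i=0\}}\le g(i,a)+P^ah(i),\qquad i\notin F,\ a\in\mathcal A(i).\tag{5}$$

*Proof:* Permit only the action of $v$ on $F$ and outside the ball $\{|i|\le N\}$. Observe the chain on this ball and stop it on reaching $0$, using a separate copy of $0$ as a starting state. This is a finite stochastic shortest path problem in which every stationary policy terminates.

In such a problem one policy is optimal from all states, and its values satisfy the Bellman equation. Any policy that is not optimal from all states can be improved by changing one action, with no value increasing (Bertsekas and Tsitsiklis, 1991). The value of $s$ from the copy of $0$ is $\nu_s(g)$, and its minimum decreases to $b$ as $N\to\infty$. This proves (a).

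Let $h_N(i)$, for $i\in\mathcal S$, be the least expected $g$-cost before $\tau_0$ under the permitted stationary policies. These functions decrease to a limit $h$ with the stated upper bound and with $h(0)=0$. They satisfy the inequality in (5) for all $|i|\le N$ and all permitted actions, including $v(i)$ for $i\in F$. Hence $h(i)>-\infty$ implies $h(j)>-\infty$ whenever $p^{v(i)}(i,j)>0$. By irreducibility $h$ is finite, and (5) follows in the limit. □

**Lemma 4.** *Suppose that $-K\lambda\le g\le Kw$ and that $\nu_u(g)$ is unbounded below over stable $u$. For every $v\in\mathcal U_0$ and every finite $F$, there is $s\in\mathcal U_0(v,F)$ with*
$$\nu_s(g)\le\nu_v(g),\qquad \nu_s(\lambda)\ge\nu_v(\lambda)+\tfrac12,\qquad |\nu_s(\varphi)-\nu_v(\varphi)|\le C_1\ \text{ whenever }|\varphi(i,a)|\le\lambda(i),\tag{6}$$
*where $C_1=C_0+1$.*

*Proof:* Choose a finite $E\ni0$ with $\nu_v(\lambda;E^c)\le\frac14$. By Lemma 1(a), we can enlarge $F$ so that $E\subset F$ and
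$$\sum_{i\in E}|\nu_s(i)-\nu_v(i)|\lambda(i)\le\tfrac14\qquad\text{for all }s\in\mathcal U_0(v,F).\tag{7}$$

We claim that $b=-\infty$ in Lemma 3. Otherwise (5) gives $g+P^ah-h\ge-C1_F$ for all states and actions, with some constant $C$. Also $h\le K(R+C_v)$ by (4). Sum this inequality along a stable policy $u$ and apply Lemma 2. We obtain $\pi_u(g)\ge-C\pi_u(F)$, so
$$\nu_u(g)\ge-C\sum_{i\in F}\delta^{-|i|}.$$
This contradicts the hypothesis and proves the claim.

Apply Lemma 3(a) with $b'=-K(\nu_v(\lambda)+2)$. Since $g\ge-K\lambda$, the last policy satisfies $\nu_{s_q}(\lambda)>\nu_v(\lambda)+2$. By (7), $\nu_{s_q}(\lambda;E^c)>1$. Let $s$ be the first policy in the sequence with $\nu_s(\lambda;E^c)\ge1$. Lemma 1(c) gives $\nu_s(\lambda;E^c)\le C_0$. These bounds and (7) imply (6). □

**Theorem 2.** *Under Assumptions 1 and 2, on any graph $G$:*

(a) *$\eta^*$ is finite, and $\liminf_TJ_T(x,\sigma)/T\ge\eta^*$ for every $\sigma$ admissible from $x$.*

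(b) *If $\nu_{u_k}(\lambda)$ is unbounded along some minimizing sequence, there is a null recurrent optimal policy in $\mathcal U$, with average cost $\eta^*$.*

*Proof:* We first describe a construction that is used twice. Let $g_1,g_2,\dots$ each satisfy the hypotheses of Lemma 4, and take $v_1\in\mathcal U_0$. Given $v_j$, choose positive integers $t_j$ and $T_j>T_{j-1}$ (with $T_0=0$) such that
$$\Phi_{v_j}(t_j)\le1/j,\qquad T_j\ge j\,t_j\,\nu_{v_j}(w).$$
Obtain $v_{j+1}$ from Lemma 4 with $g=g_j$, $v=v_j$ and $F=F_j:=\{i:|i|\le j+MT_j\}$. Let $u^*$ be the policy that agrees with $v_j$ on $F_j$ for every $j$.

Starting from $0$, the policies $u^*$ and $v_j$ give the same law up to time $t_j$. Thus $\mathbb P_0^{u^*}(\tau>t_j)\le1/j$, so $u^*$ is recurrent. Also $\nu_{u^*}(\lambda)\ge\nu_{v_j}(\lambda)-1$, and the right side tends to infinity by (6). By Assumption 2, $u^*$ is not ergodic. Hence $u^*$ is null recurrent, and lower semicontinuity gives
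$$m(v_j)\to\infty.\tag{8}$$

(a) If $\eta^*=-\infty$, then $\pi_u(\lambda)$ is unbounded over stable $u$. We may then use $g_j=1-2^{-j}\lambda$ in the construction. By (6), $m(v_{j+1})-m(v_j)\le2^{-j}C_1$, which contradicts (8). So $\eta^*$ is finite.

Apply Lemma 3(b) with $g=f-\eta^*$, $v=v_0$ and $F=\emptyset$. Here $b\ge0$. Summing (5) along any policy gives
$$J_T(x,\sigma)-T\eta^*\ge h(x)-(1+|\eta^*|)\,\mathbb E_x^\sigma R(X_T),$$
which proves (a).

(b) Use $g_j=f-\eta^*-2^{-j}\lambda$. This is allowed because $\nu_{u_k}(f-\eta^*)=o(m(u_k))$ and $m(u_k)\le\nu_{u_k}(\lambda)$. By (6),
$$0\le\nu_{v_{j+1}}(f-\eta^*)\le\nu_{v_j}(f-\eta^*)+2^{-j}C_1 .$$
These numbers are bounded, so (8) gives $\eta(v_j)\to\eta^*$.

It remains to control every large horizon. Since $w=\lambda+f^-+\eta^*+(f-\eta^*)$, we have
$$\nu_{v_{j+1}}(w)-\nu_{v_j}(w)\le C_2:=(3+|\eta^*|)C_1 .$$
The policies $v_j$ and $v_{j+1}$ agree during the first $t_j$ steps from $0$. Therefore $\Phi_{v_{j+1}}(t_j)\le C_2+1$.

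Fix $x$. Under $u^*$, some path from $0$ reaches $x$ without returning to $0$ and has probability $q_x>0$. For large $j$ it has the same probability under $v_{j+1}$, so $R_{v_{j+1}}(x)\le\nu_{v_{j+1}}(w)/q_x$.

For large $j$ and $T_j\le T\le T_{j+1}$, the laws of $u^*$ and $v_{j+1}$ from $x$ agree up to time $T$. By (2),
$$R_{v_{j+1}}(x)+\mathbb E_x^{u^*}R_{v_{j+1}}(X_T)\le(2/q_x+t_j)\big(\nu_{v_j}(w)+C_2\big)+(C_2+1)N_T(x,u^*).$$
The first term on the right is $o(T)$ by the choice of $T_j$. The second is $o(T)$ because $u^*$ is null recurrent. Since $R\le R_{v_{j+1}}$, the policy $u^*$ is admissible. Applying (3) to $v_{j+1}$ and $f$ gives $J_T(x,u^*)/T\to\eta^*$. By (a), $u^*$ is optimal. □

## 4 One-Dimensional Systems

It remains to treat minimizing sequences with bounded $\nu_{u_k}(\lambda)$. Part of their mass may still move to infinity and be lost in the limit. We show that in one dimension such a loss cannot raise the cost.

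Throughout this section $G$ is one-dimensional. The infinite components of $\{|i|>N_0\}$ are its *arms*. There are finitely many of them, and they cover all but finitely many states. For an arm $H$, put $H(n)=\{i\in H:|i|>n\}$.

Following a shortest path toward $0$ shows that $d(i,j)\le\big||i|-|j|\big|+N_0$ for $i,j\in H$. If $n\ge N_0+M$, every state within distance $M$ of $H(n)$ belongs to $H$.

**Lemma 5.** *Under Assumption 1, there are $C\ge1$ and numbers $\epsilon_l\to0$ with the following property. Let $u,v$ be recurrent, let $z\in H$ have $n=|z|\ge N_0+2M$, and put $r=\nu_v(z)/\nu_u(z)$. Let $s$ equal $u$ on $H(n)$ and $v$ elsewhere. Then $s$ is recurrent, and:*

(a) *$C^{-1}\le\nu_s/\nu_v\le C$ outside $H(n)$;*

(b) *$r/C\le\nu_s/\nu_u\le Cr$ on $H(n)$;*

(c) *there is $B\in[r/C,Cr]$ such that $|\nu_s/\nu_u-B|\le\epsilon_lB$ on $H(n+l)$ for every $l\ge0$.*

*Proof:* Each excursion outside the finite ball $\{|i|\le n\}$ follows only one of $u$ and $v$. So $s$ is recurrent.

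Put $e=M+N_0$ and $I_k=H(k)\setminus H(k+M)$. Each $I_k$ has diameter at most $e$. Apply Lemma 1(b) to $s$ and $v$, with $D=\mathcal S\setminus H(n-M)$ and $I=I_{n-M}$. The ratio $\nu_s/\nu_v$ varies by a factor at most $\delta^{-2e}$ on $I$ and equals 1 at $0$. This proves (a).

Let $\rho=\nu_s/\nu_u$. For $k\ge n$, let $a_k$ and $b_k$ be its minimum and maximum on $I_k$. Lemma 1(b), with $D=H(k+M)$, gives $a_k\le\rho\le b_k$ on $H(k)$. All states of $I_n$ are within distance $e$ of $z$. Thus (b) holds with $C=\delta^{-4e}$.

For (c) we use the classical passage from a Harnack inequality to decay of oscillation (Moser, 1961). Put $k'=k+MLe$. The function $\varphi=\nu_s-a_k\nu_u$ is nonnegative on $H(k)$. For $i,j\in I_{k'}$, choose $t\le Le$ with $\mathbb P_i^u(X_t=j)\ge\delta^e$. Every $t$-step path ending at $j$ stays in $H(k)$, where $s=u$. Invariance therefore gives
$$\varphi(j)=\sum_y\varphi(y)\mathbb P_y^u(X_t=j)\ge\delta^e\varphi(i).$$
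By Lemma 1(a), $\rho(j)-a_k\ge\delta^{2e}(\rho(i)-a_k)$. Hence $a_{k'}-a_k\ge\delta^{2e}(b_{k'}-a_{k'})$, and so
$$b_k-a_k\ge(1+\delta^{2e})(b_{k'}-a_{k'}).$$
The nested intervals $[a_k,b_k]$ shrink to a point $B$. Since $b_n-a_n\le C^2B$, we may take $\epsilon_l=C^2(1+\delta^{2e})^{-\lfloor l/(MLe)\rfloor}$. □

**Theorem 3.** *Let $G$ be one-dimensional, and let Assumptions 1 and 2 hold.*

(a) *There is an optimal policy $u^*\in\mathcal U$. It is stable or null recurrent, and its average cost is $\eta^*$.*

(b) *If every $u\in\mathcal U$ is ergodic, then*
$$\sum_i\lambda(i)\sup_{u\in\mathcal U}\nu_u(i)<\infty,\tag{9}$$
*and (1) holds for every policy $\sigma$. If in addition $|f|\le K\lambda$ for some $K$, then $\eta$ is continuous on $\mathcal U$.*

*Proof:* (a) Put $g=f-\eta^*$ and take a minimizing sequence $u_k$. By Theorem 2(b), we may assume that $\nu_{u_k}(\lambda)$ is bounded. Then $\nu_{u_k}(g)\to0$, and $\nu_{u_k}(w+|g|)\le\Gamma$ for some $\Gamma$.

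Pass to a subsequence with $u_k\to u$. Lower semicontinuity of $m$, Lemma 1(a) and Fatou's lemma show that $u$ is stable. By Lemma 2 and Theorem 2(a), it suffices to prove $\nu_u(g)=0$.

Suppose that $\nu_u(g)>0$. Along a further subsequence, there are an arm $H$ and $c>0$ such that
$$\nu_{u_k}(g;H(n))\longrightarrow\nu_u(g;H(n))-c\qquad\text{for every }n.\tag{10}$$
The ratios $\nu_{u_k}(z)/\nu_u(z)$ are unbounded over $k$ and $z\in H$. Otherwise Fatou's lemma, with $g\ge-(1+|\eta^*|)\lambda$ and $\nu_u(\lambda)<\infty$, would contradict (10).

Each ratio is at most $\delta^{-2|z|}$, so large ratios occur only far from $0$. We can therefore fix $k_0$ and $z\in H$, with $n=|z|\ge N_0+2M$, such that
$$r:=\frac{\nu_{u_{k_0}}(z)}{\nu_u(z)}>\frac{4C^2\Gamma}{c},\qquad \nu_u(|g|;H(n))\le\frac{c}{8C^2}.$$
Fix also $l$ with $\epsilon_l\Gamma\le c/4$.

Let $s_k$ equal $u_k$ on $H(n)$ and $u_{k_0}$ elsewhere. By Lemma 5, $s_k$ is stable, and the ratio $r$ of that lemma tends to the present $r$ as $k\to\infty$. We split $\nu_{s_k}(g)$ into three parts.

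- The part outside $H(n)$ is at most $C\Gamma$.
- The part on the finite set $H(n)\setminus H(n+l)$ has upper limit at most $Cr\,\nu_u(|g|;H(n))\le rc/(8C)$.
- The part on $H(n+l)$ is at most $B_k[\nu_{u_k}(g;H(n+l))+c/4]$, where $\liminf_kB_k\ge r/C$. By (10), the bracket is eventually below $-c/2$.

Thus $\limsup_k\nu_{s_k}(g)\le C\Gamma-3rc/(8C)<0$. This gives $\eta(s_k)<\eta^*$ for large $k$, a contradiction.

(b) Fix an arm $H$ and states $z_n\in H$ with $|z_n|=n$. By compactness and Lemma 1(a), some policy $u^n$ maximizes $\nu_u(z_n)$ over $u\in\mathcal U$.

Let $v\in\mathcal U$ and $z\in H$, with $N_0+2M\le|z|<n$. Consider the policy equal to $u^n$ on $H(|z|)$ and to $v$ elsewhere. Lemma 5(b) and the maximality of $u^n$ give $\nu_v(z)\le C\nu_{u^n}(z)$. Hence a limit point $\bar u$ of the $u^n$ satisfies $\sup_v\nu_v\le C\nu_{\bar u}$ on $H(N_0+2M)$. Applying Assumption 2 to one such policy for each arm proves (9). If $|f|\le K\lambda$, continuity of $\eta$ follows by dominated convergence.

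We next show that every policy is admissible when $|f|\le K\lambda$. Choose $\lambda'\ge\lambda$ such that $\lambda'(i)/\lambda(i)\to\infty$ as $|i|\to\infty$ and (9) still holds for $\lambda'$. Apply Lemma 3(b) to the MDP with cost $-\lambda'$, taking $g=-\lambda'$ and $F=\emptyset$. This gives a policy $v$, a finite number $b$ and a finite function $V=-h$ with
$$V(i)\ge\mathbb E_i^v\sum_{t<\tau_0}\lambda'(X_t),\qquad P^aV\le V+|b|.$$
Thus $\mathbb E_x^\sigma V(X_T)\le V(x)+|b|T$ for every $\sigma$. For each $\epsilon>0$ we have $w\le\epsilon\lambda'$ outside a finite set, so $R\le R_v\le\epsilon V+C_\epsilon$. It follows that $\mathbb E_x^\sigma R(X_T)=o(T)$.

For general $f$, apply this to $\min(f,n)$ for $n\ge1$, and denote the corresponding average cost by $\eta_n$. Theorem 2(a) gives
$$\liminf_TJ_T(x,\sigma)/T\ge\bar\eta:=\sup_n\min_{\mathcal U}\eta_n\qquad\text{for every }\sigma.$$
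The sets $\{\eta_n\le\bar\eta\}$ are nonempty, compact and decreasing. A common point $u$ satisfies $\eta(u)\le\bar\eta$ by monotone convergence. Hence $\bar\eta\ge\eta^*$, and (1) holds for every $\sigma$. □

**Remark 2.** The group-server queue of Xia, Guo and Cao (2020) satisfies Assumption 1 on the half-line. By Theorem 3(a), one stable policy is enough for existence, for any holding cost that is bounded below.

More generally, consider a one-dimensional MDP satisfying Assumption 1 in which every $u\in\mathcal U$ is ergodic and $\max_a|f(i,a)|$ is integrable under every $\pi_u$. Applying (9) to the cost $-\max_a|f(i,a)|$ shows that their uniform convergence assumption then holds automatically. Their general theorem also allows unbounded forward jumps and degenerate rates, so it is not contained in ours. □

## 5 All Other Cases

A *geodesic ray* is a path $\gamma_0=0,\gamma_1,\dots$ with $|\gamma_n|=n$.

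**Lemma 6.** *If $G$ is not one-dimensional, there is a geodesic ray $\gamma$ with the following property. For all $D,n\ge1$, some vertex at distance $D$ from $\gamma$ has a nearest point $\gamma_l$ with $l\ge n$.*

*Proof:* Suppose that every geodesic ray $\gamma$ fails this property for some $D,n$. Let $H_\gamma$ be the component of $\{|i|>n+D\}$ that contains the tail of $\gamma$. It has no vertex at distance $D$ from $\gamma$, so by connectedness it lies within distance $D$ of $\gamma$. Any $i,j\in H_\gamma$ with $|i|=|j|$ therefore satisfy $d(i,j)\le4D$.

The geodesic rays form a compact space under coordinatewise convergence, and those entering $H_\gamma$ form an open set. So finitely many sets $H_\gamma$ contain the tails of all geodesic rays.

By König's lemma, each infinite component of $\{|i|>N\}$ contains such a tail. For large $N$, it therefore lies in one of these finitely many sets. Choose $N_0\ge N$ larger than the corresponding numbers $4D$, and larger than $|i|$ for all $i$ in the finite components of $\{|i|>N\}$. Then $G$ is one-dimensional with this $N_0$. □

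**Theorem 4.** *If $G$ is not one-dimensional, it carries an MDP satisfying Assumption 1 with $M=3$ and $L=1$, with at most two actions per state and costs in $[0,1]$, in which every stationary policy is ergodic and none minimizes $\eta$. The same holds for randomized stationary policies.*

*Proof:* As in Fisher and Ross (1968), a benefit can be postponed indefinitely but is lost if it is postponed forever. We create this situation along a comb inside $G$.

*Step 1: the comb.* Put $\theta=2^{-10}$. For $j\ge2^{10}$, let $\beta_j=j^{1.1}$ and $D_j=\lfloor(\log_2j)/10\rfloor$. Then
$$\sum_j\frac1{\beta_j}<\infty,\qquad \sum_j\frac{2^{D_j}}{\beta_j}=\infty,\qquad \beta_j\theta^{D_j}\ge1.\tag{11}$$
By Lemma 6, there are paths $t_{j,0}=\gamma_{n_j},t_{j,1},\dots,t_{j,D_j}$ with $d(t_{j,i},\gamma)=i$, $n_j\ge2$ and $n_{j+1}-n_j\ge2(D_j+D_{j+1})$. The vertices $t_{j,i}$ with $i\ge1$ form *tooth $j$*. The ray and the teeth form a tree $K$, whose path metric we denote by $d_K$.

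We have $d_K\le3d$. For $t_{j,i}$ and $\gamma_n$, this follows from $d\ge i$ and $d\ge|n-n_j|-i$. For points of different teeth $j,j'$, the spacing gives $d\ge\frac12|n_j-n_{j'}|$ and $d_K\le\frac32|n_j-n_{j'}|$. In the remaining cases $d_K=d$.

Define a scale $\kappa$ and a function $V$ on $K$ by
$$\kappa(\gamma_n)=\min_j\beta_j2^{|n-n_j|},\qquad V(\gamma_n)=\sum_{l<n}\kappa(\gamma_l),$$
$$\kappa(t_{j,i})=\beta_j\theta^i,\qquad V(t_{j,i})=V(\gamma_{n_j})+\beta_j(-\theta)^i\qquad(i\ge1).$$
Along the ray, $\kappa\ge2^{11}$ and consecutive values differ by a factor at most 2. Also $\kappa(\gamma_{n_j})=\beta_j$ and $\sum_n1/\kappa(\gamma_n)<\infty$. On all of $K$ we have $V\ge0$, $\kappa\ge1$, and
$$\kappa(z')\le\theta^{-d_K(z,z')}\kappa(z),\qquad |V(z')-V(z)|\le3\theta^{-d_K(z,z')}\kappa(z).\tag{12}$$

*Step 2: transitions outside $K$.* Put $A=\Delta\theta^{-8}$ and $B_*=(4A/\theta)^3$. Outside $K$ there is one action. It moves to a uniformly chosen neighbor with probability $1/(4B_*^2)$, and otherwise to a fixed neighbor closer to $K$.

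Let $T_K$ be the hitting time of $K$. For $1\le B\le B_*$, the process $B^t(2B)^{d(X_t,K)}$ is a supermartingale up to $T_K$. Hence
$$\mathbb E_zB^{T_K}\le(2B)^{d(z,K)}.\tag{13}$$
Extend $V$ to $\mathcal S$ by $V(z)=\mathbb E_z[T_K+V(X_{T_K})]$. This is finite by (12) and (13), and $PV=V-1$ outside $K$.

*Step 3: transitions on $K$.* A *random move* goes to a uniformly chosen neighbor in $G$. State $0$ has one action, which makes a random move. Every other $z\in K$ has two *correction points*:

- $\gamma_{n-1}$ and $\gamma_{n+1}$, if $z=\gamma_n$;
- $\gamma_{n_j-1}$ and $\gamma_{n_j+1}$, if $z=t_{j,1}$ or $z=t_{j,2}$;
- $t_{j,i-1}$ and $t_{j,i-2}$, if $z=t_{j,i}$ with $i\ge3$.

Moving to one of them raises $V$, and moving to the other lowers it. Both changes have size at least $\kappa(z)/2$ on the ray, and at least $256\kappa(z)$ on a tooth.

The action *closed* is available on $K\setminus\{0\}$. It makes a random move with probability $\theta^7$ and otherwise goes to a correction point. The action *open* is available on the teeth. It makes a random move with probability $\theta^7$, goes to a correction point with probability $0.1$, and otherwise advances one step toward the tip. At the tip, advancing means staying put.

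For a start in $K$, let $\zeta\ge1$ be the time of the next visit to $K$, and let $\xi=d_K(X_0,X_\zeta)$. Then $\xi\le3\zeta$. By (13), conditionally on any first move,
$$\mathbb EB^\zeta\le2B^2\qquad(1\le B\le B_*).\tag{14}$$

By (12) and (14), the random move contributes at most $\theta^7\cdot8\theta^{-6}\kappa(z)<\kappa(z)/100$ in absolute value to $P^aV(z)-V(z)$. Advancing contributes at most $2\kappa(z)$ in absolute value. We can therefore divide the correction probability between the two correction points so that
$$P^aV(z)=V(z)-1\qquad\text{for all }z\ne0\text{ and all }a.\tag{15}$$

Assumption 1 holds with $M=3$ and $L=1$. By (15), every stationary policy, randomized or not, satisfies $\mathbb E_z\tau_0\le V(z)$. It is therefore ergodic, with
$$m(u)\le m^*:=1+PV(0).$$

*Step 4: the policy that is always closed has $m<m^*$.* Observe this chain on $K$. On the teeth, its distance from $\gamma$ has drift at most $-\frac12$, by (14). Each observed step has bounded mean duration and bounded mean length. So the mean time between successive visits to $\gamma$ is bounded.

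For $l\ge1$, the function $\min(V,V(\gamma_l))$ has nonpositive drift away from $0$. Its drift at $\gamma_l$ is at most $-\theta^7\kappa(\gamma_l)/(2\Delta)$. This bounds the expected number of visits to $\gamma_l$ before $\tau_0$. Summing over $l$ and using dominated convergence gives
$$\mathbb E_{\gamma_n}\tau_0\le C'\sum_{l\ge1}\frac{\min(V(\gamma_n),V(\gamma_l))}{\kappa(\gamma_l)}=o(V(\gamma_n)).$$
Thus $Y(z)=V(z)-\mathbb E_z\tau_0$ is nonnegative and not identically zero. It satisfies $PY=Y$ away from $0$. By irreducibility, $m^*-m=PY(0)>0$.

*Step 5: if $u$ is open throughout all but finitely many teeth, then $m(u)=m^*$.* Let $Q$ be the transition matrix of the chain observed on $K$. The restriction of $\nu=\nu_u$ to $K$ is $Q$-invariant, and $\sum_{z\in K}\nu(z)\mathbb E_z\zeta=m(u)$. By (15) and the definition of $V$ outside $K$,
$$QV(z)-V(z)=m^*1_{\{z=0\}}-\mathbb E_z\zeta .$$

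Fix $j$ and put $y=\gamma_{n_j+1}$. The points of $K$ with $V>V(y)$ are exactly those beyond $y$ in the tree. A step from $z$ into or out of this set therefore has $\xi\ge d_K(z,y)$.

The bounded function $\min(V,V(y))$ has total $Q$-drift zero under $\nu$. Its increment from $z$ is at least $1_{\{V(z)\le V(y)\}}(V(X_\zeta)-V(z))$, minus $|V(X_\zeta)-V(z)|$ on the steps just described. Summing against $\nu$ gives
$$m^*-m(u)\le\sum_{z\in K}\nu(z)\,\mathbb E_z\big[|V(X_\zeta)-V(z)|;\ \xi\ge d_K(z,y)\big].\tag{16}$$

Let $d_K(z,y)=l$. Each edge of $K$ has transition probability at least $\theta^7/\Delta$ in both directions. With (12), this gives $\nu(z)\kappa(z)\le A^l\nu(y)\kappa(y)$. By (12) and (14), the expectation in (16) is at most
$$3\kappa(z)(4A)^{-l}\,\mathbb E_z(4A/\theta)^\xi\le6B_*^2(4A)^{-l}\kappa(z).$$
There are at most $3^l$ such points $z$. Hence
$$m^*-m(u)\le24B_*^2\,\nu(y)\kappa(y)\le24AB_*^2\,\beta_j\,\nu(\gamma_{n_j}).\tag{17}$$

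Now let tooth $j$ be open. Put $\psi(t_{j,i})=2^{-i}$, and $\psi=1$ elsewhere on $K$. On this tooth, away from the tip,
$$Q\psi/\psi\le0.45+0.4+128\,\theta^7<1 .$$
At the tip, $Q\psi\le2\psi$. A sojourn in the tooth that starts at $t_{j,1}$ raises $\psi$ from $\frac12$ to $1$. So it visits the tip at least $2^{D_j-1}$ times on average. The $\nu$-mass of the tooth is therefore at least $(\theta^7/\Delta)2^{D_j-1}\nu(\gamma_{n_j})$.

If $m(u)<m^*$, then (17) and (11) make the total mass of the open teeth infinite. This contradicts ergodicity, so $m(u)=m^*$.

*Step 6: the cost.* Charge $1$ at state $0$, charge $1/j$ for each use of the open action on tooth $j$, and charge nothing otherwise.

A stationary policy that uses the open action with positive probability has mean cost per cycle greater than 1, and $m\le m^*$. The policy that is always closed has cost 1 per cycle, and $m<m^*$. Hence every stationary policy, randomized or not, has $\eta>1/m^*$.

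By Step 5, the policy that opens exactly the teeth $j\ge k$ has $\eta\le1/m^*+1/k$. The infimum is therefore $1/m^*$, and it is not attained. □

This completes the proof of Theorem 1.

**Remark 3.** Assumption 1(b) cannot be replaced by irreducibility, even on the half-line. Let $0$ move to $1$. At $i\ge1$, let *closed* move up with probability $2^{i-1}/(3\cdot2^{i-1}+2)$ and down otherwise. Let *open* move up with probability $1/(2^i+3)$, down with probability $4/(2^i+3)$, and stay put otherwise.

Then (15) holds with $V(i)=2^i+i-1$. The policy that is always closed has $\mathbb E_i\tau_0\le3i$, so $m<m^*$. A policy that is open at all large states reaches $n$ during a cycle with probability $O(4^{-n})$, so optional stopping gives $m=m^*$. Step 6 applies, with cost $1/i$ for opening at $i$. □

## 6 Conclusion

For finite-action MDPs with bounded, uniformly nondegenerate jumps and costs satisfying Assumption 2, we have determined the graphs of bounded degree on which a stationary policy is always optimal among admissible policies. They are exactly the one-dimensional graphs. On them, either a minimizing sequence has an optimal ergodic limit point, or a null recurrent optimal policy can be built in bounded steps. On every other graph, existence can fail with two actions, bounded costs and all stationary policies ergodic.

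The counterexamples use jumps of length up to three, so the classification for nearest-neighbor jumps alone is not settled here. Unbounded batch arrivals and compact action sets are also left for future work.

## References

Arapostathis, A., Biswas, A., and Pang, G. (2015). Ergodic control of multi-class M/M/N+M queues in the Halfin–Whitt regime. *Ann. Appl. Probab.* 25.

Arapostathis, A., and Borkar, V. S. (2010). Uniform recurrence properties of controlled diffusions and applications to optimal control. *SIAM J. Control Optim.* 48.

Arapostathis, A., and Borkar, V. S. (2019). Average cost optimal control under weak ergodicity hypotheses: Relative value iterations. arXiv:1902.01048.

Arapostathis, A., Borkar, V. S., Fernández-Gaucherand, E., Ghosh, M. K., and Marcus, S. I. (1993). Discrete-time controlled Markov processes with average cost criterion: A survey. *SIAM J. Control Optim.* 31, 282–344.

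Bertsekas, D. P., and Tsitsiklis, J. N. (1991). An analysis of stochastic shortest path problems. *Math. Oper. Res.* 16, 580–595.

Borkar, V. S. (1991). *Topics in Controlled Markov Chains*. Longman.

Cavazos-Cadena, R., and Hernández-Lerma, O. (1992). Equivalence of Lyapunov stability criteria in a class of Markov decision processes. *Appl. Math. Optim.* 26.

Federgruen, A., Hordijk, A., and Tijms, H. C. (1979). Denumerable state semi-Markov decision processes with unbounded costs, average cost criterion. *Stochastic Process. Appl.* 9, 223–235.

Feinberg, E. A., Kasyanov, P. O., and Zadoianchuk, N. V. (2012). Average cost Markov decision processes with weakly continuous transition probabilities. *Math. Oper. Res.* 37.

Fisher, L., and Ross, S. M. (1968). An example in denumerable decision processes. *Ann. Math. Statist.* 39, 674–675.

Hordijk, A. (1974). *Dynamic Programming and Markov Potential Theory*. Mathematical Centre Tracts 51.

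Meyn, S., and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.* 14, 577–591.

Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Sennott, L. I. (1989). Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. *Oper. Res.* 37, 626–633.

Strauch, R. E. (1966). Negative dynamic programming. *Ann. Math. Statist.* 37, 871–890.

Xia, L., Guo, X., and Cao, X.-R. (2020). On the existence of optimal stationary policies for average Markov decision processes with countable states. arXiv:2007.01602.

Yu, H. (2019). On the minimum pair approach for average-cost Markov decision processes with countable discrete action spaces and strictly unbounded costs. arXiv:1902.10685.
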